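\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf{1}}

\title{Two Agents and One Test Point Suffice\\ to Delegate Data Collection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A principal wants training data from a distribution of which she holds a single test point. Agents can sample from it at cost $\alpha$ per example, but they decide adaptively when to stop and are free to fabricate. We give a two-agent contract under which, for every prior and in every equilibrium, the delivered dataset is distributed as $n$ independent samples with probability $1-\delta$, up to an arbitrarily small error. Its expected payment is at most $\alpha n/\delta$. This is optimal up to an absolute constant for any number of agents, while a lone agent must be paid $\Omega(\alpha n^{3/2}/\delta)$. As a consequence, every class of VC dimension $d$ can be learned to expected excess error $\epsilon$ for $O(\alpha d/\epsilon^2)$, a constant multiple of the first-best payment. General-purpose data requires occasional payments of order $\alpha n^2$. If only empirical averages matter, three agents suffice and no payment need exceed $O(\alpha n\log^5 n)$.
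\end{abstract}

\section{Introduction}

Organizations that train models often pay others to gather the data. The buyer in such a transaction is badly placed to judge what she receives, since her lack of data is the reason she is buying. The seller can save money by collecting a small sample and padding it with synthetic examples. \emph{Can a buyer with almost no data of her own obtain a trustworthy dataset? Can she do so for roughly what the data costs to collect?}

\citet{abjh} studied delegated data collection as a problem of contract design. They showed that paying an agent linearly in the accuracy of his model, measured on one test point, secures a $1-1/e$ fraction of the \emph{first-best} utility, which is the utility available without information asymmetry. Their analysis takes the error curve to be a known power law, and they leave open the design of contracts for agents who learn the curve while they work. Linear contracts are also expensive when high accuracy is needed. If $n$ samples give excess error $\epsilon=\sqrt{d/n}$ and each costs $\alpha$, the first-best payment is $\alpha d/\epsilon^2$, but the linear contract that induces this effort has slope $2\alpha d/\epsilon^3$.

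Consider a hospital that holds one verified patient record and wants to commission a million more. It has no model of the population and has not yet decided what to train. It faces three difficulties.

\begin{itemize}[leftmargin=*,itemsep=2pt,topsep=2pt]
\item \emph{Hidden action.} The hospital sees neither how many records were collected nor how the delivered records were derived from them.
\item \emph{Hidden state.} It does not know the best achievable error, the error curve, or what providers believe about either. Providers learn about these as they sample.
\item \emph{Multiple equilibria.} It could hire two providers and reward agreement. But then both can send the same invented data and be paid in full.
\end{itemize}

We show that a second agent resolves all three, provided that he is paid to detect the first rather than to agree with him.

\subsection{Our results}

Our contracts purchase the dataset itself, so they make no reference to a learning algorithm or an error curve. They do not depend on the agents' prior, and their guarantees hold in every equilibrium.

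\paragraph{The price of a dataset.}
In the \emph{splicing contract}, a collector fills orders for data. Occasionally an auditor must guess whether the first entry of a dataset came from the collector or is the principal's test point. We prove that the output is distributed as $n$ genuine samples with probability $1-\delta$, up to an error that can be made arbitrarily small, at expected payment at most $\alpha n/\delta$ (Theorem~\ref{thm:main}). None of the three resources can be improved (Theorem~\ref{thm:lower}). Any number of agents must be paid $\Omega(\alpha n/\delta)$, a single agent must be paid $\Omega(\alpha n^{3/2}/\delta)$, and without a test point no payment suffices.

\paragraph{First-best learning.}
Running several copies of the contract on the same test point learns any VC class to expected excess error $\epsilon$ at expected payment $O(\alpha d/\epsilon^2)$ (Theorem~\ref{thm:vc}). Information asymmetry therefore raises the cost of accuracy by only a constant factor.

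\paragraph{Bounded payments.}
The splicing contract makes rare, large payments. We show that general-purpose data requires this: the largest payment must exceed $\alpha n^2$ (Proposition~\ref{prop:cap}). For empirical averages, in any dimension, a three-agent \emph{doubling contract} needs no payment above $O(\alpha n\log^5 n)$ (Theorem~\ref{thm:avg}).

\subsection{Related work}

The closest works are \citet{abjh} and \citet{saig}, in which one agent chooses a sample size and is paid according to test accuracy. \citet{neyman} study scoring rules for one expert who samples adaptively. \citet{cai} obtain first-best payments from several workers, assuming that workers report truthfully and that the effect of effort on noise is known.

Peer prediction \citep{miller} allows misreporting, and has been applied to datasets by \citet{chen20}, \citet{wei}, \citet{chen25} and \citet{clinton}. These mechanisms make honest behavior \emph{an} equilibrium, either exactly under a known prior or parametric family, or approximately. \citet{dealfaro} control all equilibria with a hierarchy that spreads a constant amount of supervision over many workers. Each of their tasks has an answer that a supervisor can check, whereas a random sample has no correct value. We know of no earlier prior-free contract that guarantees the distribution of a whole dataset in every equilibrium.

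Against an adversarial agent \citep{grsy}, verifying a learned classifier takes $\Omega(\sqrt d/\epsilon^2)$ test points \citep{mutreja}. \citet{canonne} propose incentives as a way to reduce a verifier's need for samples. \citet{axelrod} show that a dataset can be enlarged undetectably, which is why our guarantee concerns the distribution of the data and not its origin.

We borrow several ideas. The auditor acts as the discriminator of \citet{gan}, a device that \citet{wei} also use for elicitation. Rare inspections with high stakes go back to \citet{becker}, and \citet{rahman} motivates a monitor by secretly varying what there is to detect. Private instructions that carry incentives from one type of agent to the next appear in \citet{halac}, in the spirit of \citet{rubinstein}. Our analysis uses the hybrid argument of \citet{gm}, and our single-agent lower bound is the usual likelihood-ratio argument for limited liability.

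\section{Model}

Examples lie in a finite set $\Z$, which may be arbitrarily large. The task distribution $\D$ on $\Z$ is drawn from a prior $\pi$ that the agents share and the principal does not know. The principal privately holds one test point $z\sim\D$ and wants a dataset of size $n\ge2$.

\textbf{Contracts.} The principal draws a secret $\omega$ from a published distribution on a finite set, independently of $(\D,z)$. She sends each agent a private instruction determined by $\omega$. Each agent draws i.i.d.\ samples from $\D$ one at a time, stops when he likes, and returns a message from a finite set. Agents may randomize, but they do not communicate. The principal then computes nonnegative payments and an output $X\in\Z^n$ from $\omega$, $z$ and the messages.

\textbf{Utilities.} Agent $i$ bears a cost $\alpha_i\in(0,\alpha]$ per sample and maximizes expected payment minus expected cost. The principal knows only the bound $\alpha$. An agent can always answer without sampling, so his equilibrium utility is nonnegative after every instruction. Equilibrium means Bayes--Nash equilibrium. One always exists (Appendix~\ref{app:exist}).

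\textbf{First-best benchmark.} A principal who could watch the agents would obtain a genuine sample $G\sim\D^n$ for the payment $\alpha n$. We compare $X$ with $G$ as follows.

\begin{definition}[Faithful contract]
Let $\delta,\eta\in(0,1)$. The \emph{deficit} of the output at $\D$ is
\[
e(\D)=\max_{E\subseteq\Z^n}\big\{(1-\delta)\D^n(E)-\Pr(X\in E\mid\D)\big\}.
\]
A contract is \emph{$(\delta,\eta)$-faithful} if $\E_{\D\sim\pi}\,e(\D)\le\eta$ for every prior, all costs $\alpha_i\in(0,\alpha]$, and every equilibrium.
\end{definition}

A deficit of zero means that the law of $X$ is a mixture that gives weight $1-\delta$ to $\D^n$. Faithfulness implies that the total variation distance from $\D^n$ averages at most $\delta+\eta$. It also gives a guarantee for individual distributions. For all $\D$ outside a set of prior mass $\sqrt\eta$, replacing $G$ by $X$ lowers the success probability of any procedure by at most $\delta+\sqrt\eta$.

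\textbf{Tests.} A \emph{test of cost $s$} is a randomized procedure that draws at most $s$ fresh samples in expectation and outputs a function $\psi$ from datasets to $[0,1]$. Given $\D$, it is independent of the dataset to which it is applied. Expectations include the draw of $\D$ unless we say otherwise.

\section{Optimality of Splicing Contracts}

The principal cannot compare a large dataset with genuine data, because she has none. She can, however, compare it with a dataset that she assembles from smaller purchases and her test point. We first show what one such comparison achieves, and then chain the comparisons together. Omitted proofs are in Appendix~\ref{app:proofs}.

An \emph{order} of size $k$ asks an agent, called a \emph{collector}, for a dataset $Y\in\Z^k$. He is told nothing but $k$. A \emph{recipe} for this order builds another dataset $P\in\Z^k$ by concatenating answers to smaller orders, placed with distinct collectors, and possibly the test point. An \emph{audit} consists of an order, a recipe, stakes $M,A>0$ and a discount $b\in(0,1]$. It involves one further agent, the \emph{auditor}, and runs as follows.

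\begin{enumerate}[leftmargin=*,itemsep=0pt,topsep=2pt]
\item The auditor is told which audit is being run. He submits a classifier $\varphi:\Z^k\to\{0,1\}$. The principal secretly flips a fair coin.
\item On heads, she places the audited order. If $\varphi(Y)=0$ the auditor receives $2\alpha A$. If $\varphi(Y)=1$ the collector receives $\alpha M/r$.
\item On tails, she places the orders in the recipe. If $\varphi(P)=1$ the auditor receives $2\alpha Ab$.
\end{enumerate}

Our contracts make no other payments, and each order that they place is the subject of exactly one audit. The number $r$ is the probability, given that the order is placed, that it is placed in step~2. Given their instructions, the collector and the auditor therefore expect payments
\begin{equation}\label{eq:pay}
\alpha M\,\E\varphi(Y)\qquad\text{and}\qquad \alpha A\big(1+b\,\E\varphi(P)-\E\varphi(Y)\big).
\end{equation}

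Fix an equilibrium. Let $t$ be the expected number of samples that the collector uses to produce $Y$. Any agent can produce a copy of $P$ by running the relevant equilibrium strategies on fresh samples, with one more sample in place of the test point if needed. Let $c$ be the expected number of samples that this takes.

\begin{proposition}[What one audit guarantees]\label{prop:audit}
In every equilibrium $t\le c$, and every test $\psi$ of cost $s$ satisfies
\[
b\,\E\psi(P)-\E\psi(Y)\le\frac{c-t}{M}+\frac sA.
\]
If $b<1$, the collector's expected payment given the order is at most $\alpha(c-t)\,b/(1-b)$.
\end{proposition}

\begin{proof}
Write $p=\E\varphi(P)$ and $y=\E\varphi(Y)$. The auditor could run the test and round $\psi$ at a uniformly random threshold. Since this is not profitable, \eqref{eq:pay} gives
\begin{equation}\label{eq:auditor}
b\,\E\psi(P)-\E\psi(Y)\le bp-y+s/A.
\end{equation}
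Taking $\psi=0$ and $s=0$ shows that $y\le bp$. The collector, agent $i$, could submit a copy of $P$. Since this is not profitable, $\alpha M(p-y)\le\alpha_i(c-t)$. The left side is nonnegative, so $t\le c$ and
\[
bp-y\le p-y\le(c-t)/M.
\]
Substituting in \eqref{eq:auditor} proves the bound on tests. Finally, $y\le bp$ gives $y(1-b)/b\le p-y$, so $\alpha My\le\alpha(c-t)b/(1-b)$.
\end{proof}

The payment bound does not involve $M$. As the collector's stake grows, the discounted auditor accepts his data less often. The principal can thus make the error $(c-t)/M$ as small as she likes while the bound on her expected payment stays fixed.

\begin{definition}[Splicing contract]
There is one collector and one auditor. Let $Y_k$ be the answer to an order of size $k$, with $Y_0$ empty. For $1\le k\le n$, audit $k$ compares $Y_k$ with $P_k=(z,Y_{k-1})$. Its discount is $1-\delta$ if $k=n$ and $1$ otherwise. For a parameter $s\ge0$, set
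\[
M=\frac{4n}{\eta},\qquad A=\frac{4n(n+s)}{\eta},\qquad \kappa=\frac{\eta}{12(n+s)}.
\]
With probability $1-\kappa$ the principal places an order of size $n$ and outputs $X=Y_n$. Otherwise she runs one audit and outputs a fixed dataset. She chooses audit $n$ with probability $1/2$, and each other audit with probability $1/(2n-2)$.
\end{definition}

\begin{theorem}[Main result]\label{thm:main}
Let $n\ge2$ and $\delta,\eta\in(0,1)$. For a suitable $s=O(|\Z|n^2/\eta^4)$, the splicing contract is $(\delta,\eta)$-faithful. For every prior and in every equilibrium, its expected total payment is at most $\alpha n/\delta$.
\end{theorem}

\begin{proof}[Proof sketch]
Let $t_k$ be the expected number of samples behind $Y_k$. We pass from genuine data to $Y_n$ through $n$ hybrids, of which the $k$th consists of $n-k$ genuine samples followed by $Y_k$. Consecutive hybrids differ by an exchange of $P_k$ and $Y_k$. Proposition~\ref{prop:audit} charges this exchange $(1+t_{k-1}-t_k)/M$ plus a term that is small when $A$ is large, and the first charges telescope to at most $n/M$. Only the order of size $n$ is placed often, and its discount keeps its price low.
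\end{proof}

The payment bound depends on neither $\eta$ nor $|\Z|$. The collector may save samples when his prior lets him do so harmlessly. The theorem guarantees that whatever he learns along the way, the principal's model is as good as one trained on genuine data, except with probability $\delta+\eta$. We next show that the payment, the second agent and the test point are all needed.

\begin{theorem}[Matching lower bounds]\label{thm:lower}
There are absolute constants $c_1,\delta_0,n_0>0$ such that the following holds whenever $|\Z|\ge2$, $n\ge n_0$, $\eta\le\delta\le\delta_0$ and all agents have cost $\alpha$. There is a prior under which every equilibrium of every $(\delta,\eta)$-faithful contract has expected total payment at least
\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=2pt]
\item $c_1\alpha n/\delta$, for any number of agents;
\item $c_1\alpha n^{3/2}/\delta$, if there is one agent.
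\end{enumerate}
Moreover, no contract that ignores the test point is $(\delta,\eta)$-faithful.
\end{theorem}

\begin{proof}[Proof sketch]
Let $\D$ be a coin with bias $\pm\gamma$, where $\gamma$ is a large multiple of $\delta/\sqrt n$. A faithful output reveals the sign with advantage of order $\delta$. An agent who guesses the sign earns half of the best available reward for free, and this forces a price of order $\alpha/\gamma^2$ per unit of advantage. A lone agent is checked only against $z$, so guessing loses him at most a $\gamma$ fraction of his pay.
\end{proof}

\section{Extensions}

\subsection{Learning at first-best cost}

A principal who cares about expected accuracy cannot afford a constant probability of receiving a useless dataset. Since faithfulness holds conditionally on almost every $\D$, she can reduce that probability by repetition. Large errors can be caught with small datasets, so the repetitions add only a constant factor to the cost.

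Let $\Z$ consist of examples with binary labels, let $L_\D$ denote classification error, and let $\theta=\min_{h\in\Hc}L_\D(h)$.

\begin{theorem}[First-best cost for VC classes]\label{thm:vc}
Let $\Hc$ have VC dimension $d\ge1$ and let $\epsilon\in(0,1)$. There is a contract with one test point and $O(\log^2(2/\epsilon))$ agents that, for every prior and in every equilibrium, yields $\hat h\in\Hc$ with $\E[L_\D(\hat h)-\theta]\le13\epsilon$ at expected total payment $O(\alpha d/\epsilon^2)$.
\end{theorem}

In \citet{abjh}, the principal's utility is accuracy minus $\beta$ times payment. For the error curve $\theta+\sqrt{d/n}$ and small $\alpha\beta d$, first-best utility falls short of $1-\theta$ by $\Theta((\alpha\beta d)^{1/3})$, and the best linear contract falls short by $\Theta((\alpha\beta d)^{1/4})$. Taking $\epsilon=(\alpha\beta d)^{1/3}$ in Theorem~\ref{thm:vc} recovers the first-best rate. It does so whatever the true error curve is.

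\subsection{Contracts with bounded payments}

A principal may be unable to promise very large payments, even rare ones. Call a contract \emph{$(\delta,\eta)$-faithful at cost $s$} if $(1-\delta)\E\psi(G)-\E\psi(X)\le\eta$ for every test of cost $s$, every prior and every equilibrium. Even this weaker property requires a quadratic payment when $s=n$.

\begin{proposition}[The largest payment]\label{prop:cap}
With $s=n$, the splicing contract is $(\delta,\eta)$-faithful at cost $n$, has expected total payment at most $\alpha n/\delta$, and never pays more than $384\,\alpha n^2/\eta^2$. Conversely, if $|\Z|\ge n^3$ and $\eta<0.39(1-\delta)-2/n$, then no contract whose payments are all at most $\alpha n^2$ is $(\delta,\eta)$-faithful at cost $n$.
\end{proposition}

Many learning procedures use the data only through averages. For these we can make the largest payment nearly linear by shortening the chain of audits from $n$ steps to $\log_2 n$.

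\begin{definition}[Doubling contract]
Let $n=2^J$ and $\Lambda\ge3$. There are two collectors and one auditor. Let $Y^i_j$ be collector $i$'s answer to an order of size $N_j=2^j$. Set $P_0=(z)$ and $P_{j+1}=(Y^1_j,Y^2_j)$. For $i\in\{1,2\}$ and $0\le j<J$, audit $(i,j)$ compares $Y^i_j$ with $P_j$. It has discount $1$, and both of its stakes equal
\[
M_j=\Lambda n(J-j)^5.
\]
With probability $1-\delta/2$ the principal orders $n/2$ examples from each collector and outputs $X=P_J$. Otherwise she runs audit $(i,j)$ with probability $N_j/(2n-2)$ and outputs a fixed dataset.
\end{definition}

Above the lowest level, the auditor is guessing whether a dataset came from one supplier or from two. We write $\bar f(X)$ for the average of $f$ over $X$.

\begin{theorem}[Averages with nearly linear payments]\label{thm:avg}
There is an absolute constant $C$ such that the doubling contract with $\Lambda=C/\delta^3$ has expected total payment $O(\alpha n/\delta^3)$ and never pays more than $O(\alpha n\log^5n/\delta^4)$. For every prior and in every equilibrium, the following hold.
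\begin{enumerate}[label=(\alph*),itemsep=2pt,topsep=2pt]
\item For every $f:\Z\to[-1,1]$, there is a coupling of $X$ with $G\sim\D^n$, given $\D$, such that
\[
\E\min\big\{1,\ \sqrt n\,|\bar f(X)-\bar f(G)|\big\}\le\delta.
\]
\item For every map $F$ from $\Z$ to the unit ball of a Euclidean space and every $\lambda>0$,
\[
\Pr\big(\|\bar F(X)-\E_\D F\|>\lambda/\sqrt n\big)\le2\delta+32/\lambda^2.
\]
\end{enumerate}
\end{theorem}

Part (a) says that the agents distort an average by only a small fraction of the sampling scale $1/\sqrt n$. Part (b) does not depend on the dimension. It covers histograms, bounded kernel mean embeddings, and the sufficient statistics of least squares with bounded data.

\begin{proof}[Proof sketch]
We track a truncated transportation distance between the sum of $f$ over $P_j$ and a genuine sum. Near the center of the distribution, the auditor can simulate both datasets and bet on the difference he observes. This bounds the mean squared difference of the two distribution functions. Far from the center, genuine sums have almost no mass, so he can bet against outliers directly. The two tests together show that the distance per example grows by a summable amount at each level.
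\end{proof}

\section{Conclusions}

We determined the price of a faithful dataset up to an absolute constant, and showed that two agents and one test point are necessary and sufficient to attain it. The principal does not have to know the optimal error or the error curve, and the agents may learn both as they work.

Our results assume risk-neutral agents who share a prior, can sample from the same distribution, and do not collude. Some limit on collusion is necessary, since agents who act as one are subject to Theorem~\ref{thm:lower}(b). We have not addressed how agents would compute an equilibrium. It also remains open whether Theorem~\ref{thm:avg} holds with two agents, or with a largest payment of $O(\alpha n)$.

\appendix

\section{Omitted proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Fix a prior and an equilibrium. Let $t_k$ be the expected number of samples behind $Y_k$, with $t_0=0$. A copy of $P_k$ costs $1+t_{k-1}$ samples. Proposition~\ref{prop:audit} gives $t_k\le1+t_{k-1}$, so $t_k\le k$. The first two steps below hold for every $s$.

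\paragraph{Payment.}
Given an order of size $n$, the collector expects at most $\alpha n(1-\delta)/\delta$ by Proposition~\ref{prop:audit}. Smaller orders are placed with probability at most $\kappa$, and given one he expects at most $\alpha M\le\alpha A$. The auditor expects at most $2\kappa\alpha A$ overall. Since $3\kappa A=n$, the total is at most $\alpha n(1-\delta)/\delta+\alpha n=\alpha n/\delta$.

\paragraph{Tests of cost $s$.}
Let $z_1,\dots,z_n$ be fresh samples and put $H_k=(z_1,\dots,z_{n-k},Y_k)$. Then $H_0$ is genuine and $H_n=Y_n$. Given $\D$, the hybrid $H_{k-1}$ has the law of $(z_1,\dots,z_{n-k},P_k)$. If $\psi$ is a test of cost $s$, then $y\mapsto\psi(z_1,\dots,z_{n-k},y)$ is a test of cost $n+s$. Writing $b_k$ for the discount of audit $k$, Proposition~\ref{prop:audit} gives
\[
b_k\,\E\psi(H_{k-1})-\E\psi(H_k)\le\frac{1+t_{k-1}-t_k}{M}+\frac{n+s}{A}.
\]
The right sides are nonnegative. Multiply the inequalities for $k<n$ by $1-\delta$ and add the one for $k=n$. This yields
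\begin{equation}\label{eq:hybrid}
(1-\delta)\E\psi(G)-\E\psi(Y_n)\le\frac{n-t_n}{M}+\frac{n(n+s)}{A}\le\frac\eta2.
\end{equation}

\paragraph{From tests to the deficit.}
Let $L=\lceil16n/\eta\rceil$ and $s=\lceil|\Z|(16L/\eta)^2\rceil$. Let $Q_\D$ be the law of $Y_n$ given $\D$. For any distribution $\D'$, let $Q^L_{\D'}$ be the law of the answer when the strategy for $Y_n$ is run on samples from $\D'$, with a fixed answer substituted if it asks for more than $L$ samples. Markov's inequality gives $\E\,\TV(Q_\D,Q^L_\D)\le n/L$. Coupling the samples gives $\TV(Q^L_\D,Q^L_{\D'})\le L\,\TV(\D,\D')$.

Let $\hat\D$ be the empirical distribution of $s$ fresh samples. By Cauchy--Schwarz, $\E\,\TV(\D,\hat\D)\le\frac12\sqrt{|\Z|/s}$. Hence $\xi=\TV(Q_\D,Q^L_{\hat\D})+\TV(\D^n,\hat\D^n)$ satisfies
\[
\E\xi\le\frac nL+\frac{L+n}{2}\sqrt{\frac{|\Z|}{s}}\le\frac\eta8.
\]
Let $\hat E$ be a set that maximizes $(1-\delta)\hat\D^n(E)-Q^L_{\hat\D}(E)$. For every $E$, this objective is within $\xi$ of $(1-\delta)\D^n(E)-Q_\D(E)$. Therefore
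\[
\max_E\big\{(1-\delta)\D^n(E)-Q_\D(E)\big\}\le(1-\delta)\D^n(\hat E)-Q_\D(\hat E)+2\xi.
\]
The indicator of $\hat E$ is a test of cost $s$, so by \eqref{eq:hybrid} the right side has expectation at most $3\eta/4$. Finally, $\Pr(X\in E\mid\D)\ge Q_\D(E)-\kappa$ and $\kappa\le\eta/4$. Thus $\E\,e(\D)\le\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Identify two points of $\Z$ with $\pm1$. Let the state $\sigma$ be a uniformly random sign, and let $\D_\sigma$ be the distribution on $\{\pm1\}$ with mean $\sigma\gamma$. The majority test shows that $\TV(\D_+^n,\D_-^n)\ge c_0\gamma\sqrt n$ whenever $\gamma\sqrt n\le1$, for an absolute constant $c_0\in(0,1)$. Take $\delta_0=c_0/8$, $n_0=64/c_0^2$ and $\gamma=8\delta/(c_0\sqrt n)$. Then $\gamma\le\delta\le1/2$ and $\TV(\D_+^n,\D_-^n)\ge8\delta$. By faithfulness, the distances of the output from $\D^n_\sigma$ in the two states add up to at most $4\delta$. So the laws of $X$ in the two states are at distance at least $4\delta$.

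Fix an equilibrium, an agent and an instruction. Conditional on that instruction, let $Q_\pm$ be the laws of his message in the two states, $\Delta=\TV(Q_+,Q_-)$, $t$ his expected number of samples, and $w$ his expected payment. Given $\omega$ and $\sigma$, the messages and $z$ are independent, and the two laws of $z$ are at distance $\gamma$. Summing over agents $i$ and averaging over instructions, we get
\begin{equation}\label{eq:need}
\sum_i\E\Delta_i\ge4\delta-\gamma\ge3\delta.
\end{equation}

One sample has Kullback--Leibler divergence $\gamma\ln\frac{1+\gamma}{1-\gamma}\le3\gamma^2$ between the states, in either direction. By Pinsker's inequality, data processing and Wald's identity, $2\Delta^2$ is at most $3\gamma^2$ times the expected number of samples in either state. Hence
\begin{equation}\label{eq:info}
2\Delta^2\le3\gamma^2t.
\end{equation}

\paragraph{Any number of agents.}
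Let $v(m,\sigma)\ge0$ be the agent's expected payment for message $m$ in state $\sigma$, and let $V=\max_{m,\sigma}v(m,\sigma)$. Sending the maximizing message without sampling earns at least $V/2$, so $w\ge V/2$. Sending a draw from $Q_+$ without sampling earns at least $w-V\Delta/2$, so $\alpha t\le V\Delta/2\le w\Delta$. With \eqref{eq:info} this gives $w\ge2\alpha\Delta/(3\gamma^2)$. By \eqref{eq:need}, the expected total payment is at least $2\alpha\delta/\gamma^2=c_0^2\alpha n/(32\delta)$.

\paragraph{One agent.}
Now the payment for a given message depends on $\sigma$ only through $z$. Thus $v(m,\sigma)\le(1+\gamma)\bar v(m)$, where $\bar v(m)$ is the average of $v(m,\cdot)$ over the two states. Sending a draw from $(Q_++Q_-)/2$ without sampling therefore earns at least $w/(1+\gamma)$, so $\alpha t\le\gamma w$. With \eqref{eq:info} this gives $w\ge2\alpha\Delta^2/(3\gamma^3)$. By \eqref{eq:need} and Jensen's inequality, the expected payment is at least $6\alpha\delta^2/\gamma^3=\Omega(\alpha n^{3/2}/\delta)$.

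\paragraph{No test point.}
Take an equilibrium of the finite game in which sampling is forbidden. Against it, an agent's payment for any message is independent of $\D$, so it remains an equilibrium when sampling is allowed. The output then has the same law in both states, contrary to the first paragraph.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:vc}}

\begin{proof}
Call a dataset \emph{$a$-representative} if the empirical error of every $h\in\Hc$ is within $a$ of $L_\D(h)$. There is an absolute constant $C_0\ge2$ such that, for all $a\in(0,1)$ and all $\D$, a genuine sample of size $\lceil C_0d/a^2\rceil$ is $a$-representative with probability at least $0.95$ \citep{talagrand}.

Let $\Gamma=\lceil\log_2(1/\epsilon)\rceil$ and $\epsilon_\ell=2^\ell\epsilon$. For $0\le\ell<\Gamma$, group $\ell$ consists of $8\ell+9$ splicing contracts with size $\lceil C_0d/\epsilon_\ell^2\rceil$ and $\delta=0.1$. The contracts share the test point but have separate agents and independent secrets. Any equilibrium restricts to an equilibrium of each contract. The outputs do not depend on $z$, so they are independent given $\D$. By Theorem~\ref{thm:main}, the expected total payment is
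\[
\sum_{\ell<\Gamma}O\big((\ell+1)4^{-\ell}\alpha d/\epsilon^2\big)=O(\alpha d/\epsilon^2).
\]

Set $\eta$ to $\epsilon/20$ divided by the number of contracts. By Markov's inequality, all deficits are at most $0.05$ except on a set of prior mass $\epsilon$. Fix $\D$ outside this set. Each dataset in group $\ell$ is then $\epsilon_\ell$-representative with probability at least $0.9\cdot0.95-0.05>0.8$. Say that the group \emph{succeeds} if a majority of its datasets are. By Hoeffding's inequality, it fails with probability at most $e^{-0.18(8\ell+9)}\le4^{-\ell-1}$.

For each $h$, put $\tilde L_\Gamma(h)=1/2$. For $\ell=\Gamma-1,\dots,0$, let $\tilde L_\ell(h)$ be the median empirical error of $h$ in group $\ell$, projected onto the interval with center $\tilde L_{\ell+1}(h)$ and radius $\epsilon_{\ell+1}$. The principal outputs a minimizer $\hat h$ of $\tilde L_0$.

Let $\ell^*\le\Gamma$ be the least index such that groups $\ell^*,\dots,\Gamma-1$ all succeed. By downward induction, $|\tilde L_\ell(h)-L_\D(h)|\le\epsilon_\ell$ for all $h$ and all $\ell\ge\ell^*$. Indeed, the median is within $\epsilon_\ell$ of $L_\D(h)$, and it is projected onto an interval that contains $L_\D(h)$. The remaining steps move the estimate by at most $\epsilon_1+\dots+\epsilon_{\ell^*}\le2\epsilon_{\ell^*}$. So $\tilde L_0$ is uniformly within $3\epsilon_{\ell^*}$ of $L_\D$, and $L_\D(\hat h)-\theta\le6\epsilon_{\ell^*}$. Since $\Pr(\ell^*=\ell\mid\D)\le4^{-\ell}$, the conditional expected excess error is at most $12\epsilon$. The exceptional set adds at most $\epsilon$.
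\end{proof}

\subsection{Proof of Proposition~\ref{prop:cap}}

\begin{proof}
The first two steps of Appendix~\ref{app:main} give the expected payment and, since $\kappa\le\eta/2$, faithfulness at cost $n$. We have $r\ge1/n$ for orders smaller than $n$, and $r\ge\kappa/4$ for the order of size $n$. So no payment exceeds $4\alpha M/\kappa=384\,\alpha n^2/\eta^2$.

For the converse, let all costs be $\alpha$, and let $x^*$ be uniform on $\Z$. A draw from $\D$ is \emph{planted} with probability $1/n$, in which case it equals $x^*$. Otherwise it is uniform on $\Z$. Take an equilibrium of the finite game in which sampling is forbidden. We show that it remains an equilibrium when sampling is allowed.

Suppose an agent deviates to a strategy that uses $t$ samples in expectation. He could instead run this strategy for free, on simulated samples whose planted value he draws uniformly himself. The free version earns at most his equilibrium payoff. If $z$ is not planted, the two versions give the same joint law to $\omega$, $z$ and the messages. If $z$ is planted, couple the versions so that they share $z$, the positions of the planted draws and the values of the other draws. They then agree unless the agent makes a planted draw, which has probability at most $t/n$ by Wald's identity. Real sampling thus raises his expected payment by at most $\alpha n^2\cdot\frac1n\cdot\frac tn=\alpha t$, which is what it costs.

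Let $\psi$ indicate that a dataset shares an element with $n$ fresh samples. Then $\E\psi(G)\ge(1-1/e)^2>0.39$. In our equilibrium, given that $z$ is not planted, $X$ is independent of the fresh samples, each of which is marginally uniform. So $\E\psi(X)\le1/n+n^2/|\Z|\le2/n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:avg}}

Fix a prior and an equilibrium. By Proposition~\ref{prop:audit} and induction on $j$, a copy of $P_j$ or of $Y^i_j$ costs at most $N_j$ samples in expectation. Applying the proposition to $\psi$ and to $1-\psi$ shows that every test of cost $s$ satisfies
\begin{equation}\label{eq:two}
|\E\psi(P_j)-\E\psi(Y^i_j)|\le(N_j+s)/M_j.
\end{equation}
The same holds if the test takes values in any interval of length one, even an interval that depends on its own samples, because a shift cancels in the difference.

Let $f:\Z\to\mathbb R$ be a possibly random function, independent of everything else. Write $S(y)$ for the sum of $f$ over a dataset $y$.

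\begin{lemma}\label{lem:couple}
Suppose that for every $N$, two independent genuine samples $G_1,G_2$ of size $N$ satisfy
\begin{equation}\label{eq:tail}
\E\exp\big(|S(G_1)-S(G_2)|/(4\sqrt N)\big)\le3.
\end{equation}
Then $P_J$ can be coupled with $G\sim\D^n$, given $(\D,f)$, so that
\[
\E\min\big\{1,\ |S(P_J)-S(G)|/\sqrt n\big\}=O\big(\ln\Lambda/\sqrt\Lambda\big).
\]
\end{lemma}

\begin{proof}
Put
\[
K_j=\ln(M_j/N_j)\ge1,\qquad R_j=2K_j\sqrt{N_j},\qquad T=\sum_{j<J}R_j\ge\sqrt n,
\]
and let $\rho(x)=\min\{|x|,T\}$. For two laws on $\mathbb R$, let $W$ be the least value of $\E\rho(x-y)$ over their couplings. Since $\rho$ is subadditive, $W$ is a metric and is subadditive under convolution.

Given $(\D,f)$, let $\nu_j$, $\nu^i_j$ and $\mu_j$ be the laws of $S(P_j)$, of $S(Y^i_j)$ and of a genuine sum of $N_j$ terms. Set $w_j=\E W(\nu_j,\mu_j)$ and $w_j^i=\E W(\nu^i_j,\mu_j)$. The collectors are independent given $\D$, so
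\begin{equation}\label{eq:conv}
w_0=0,\qquad w_{j+1}\le w^1_j+w^2_j.
\end{equation}
We now bound $w^i_j$ in terms of $w_j$, and drop the index $j$ while doing so.

\paragraph{Splitting the distance.}
Let $I$ be a fresh genuine sum of $N$ terms, and let $\Pi$ be the projection onto the window $[I-R,I+R]$. For a law $\zeta$ with distribution function $\mathsf F_\zeta$, define
\[
B(\zeta)=\int\rho(x-\Pi x)\,d\zeta(x),\qquad
\Phi(\zeta)=B(\zeta)+\int_{I-R}^{I+R}|\mathsf F_\zeta(x)-\mathsf F_\mu(x)|\,dx.
\]
The last integral is the ordinary transportation distance between the projected laws $\Pi\zeta$ and $\Pi\mu$. The triangle inequality through these two laws gives
\begin{equation}\label{eq:up}
W(\zeta,\mu)\le\Phi(\zeta)+B(\mu).
\end{equation}
In the other direction, for any $x$ and any $y$ in the window,
\[
\rho(x-\Pi x)+|\Pi x-y|\le\min\{|x-y|,\ T+2R\}\le(1+2R/T)\,\rho(x-y).
\]
Apply this to an optimal coupling of $\zeta$ and $\Pi\mu$, whose cost is at most $W(\zeta,\mu)+B(\mu)$. We obtain
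\begin{equation}\label{eq:down}
\Phi(\zeta)\le(1+2R/T)\big(W(\zeta,\mu)+B(\mu)\big).
\end{equation}
Also, by \eqref{eq:tail} and Markov's inequality,
\begin{equation}\label{eq:B}
\E B(\mu)\le\int_R^\infty3e^{-x/(4\sqrt N)}\,dx=12N/\sqrt M.
\end{equation}

\paragraph{Two tests.}
Both tests draw $f$ and $I$ themselves. The first is $\psi(y)=\rho(S(y)-\Pi S(y))/T$, which has cost $N$. By \eqref{eq:two},
\[
\E B(\nu^i)\le\E B(\nu)+2TN/M.
\]
The second also draws a uniform point $u$ in the window and independent copies $P',Y'$ of $P,Y^i$. It outputs
\[
\psi(y)=\big(\one\{S(P')\le u\}-\one\{S(Y')\le u\}\big)\,\one\{S(y)\le u\},
\]
and has cost $3N$. Given $(\D,f,u)$, the two factors are independent, so \eqref{eq:two} reads
\[
\E\big(\mathsf F_\nu(u)-\mathsf F_{\nu^i}(u)\big)^2\le4N/M.
\]
By Cauchy--Schwarz, the integral of $|\mathsf F_\nu-\mathsf F_{\nu^i}|$ over the window has expectation at most $4R\sqrt{N/M}=8KN/\sqrt M$. The two tests together give
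\begin{equation}\label{eq:phi}
\E\Phi(\nu^i)\le\E\Phi(\nu)+8KN/\sqrt M+2TN/M.
\end{equation}

\paragraph{The recursion.}
Apply \eqref{eq:up} to $\nu^i$, then \eqref{eq:phi}, then \eqref{eq:down} to $\nu$. Using \eqref{eq:B}, $R\le T$ and $K\ge1$, we find
\[
w^i\le(1+2R/T)\,w+56KN/\sqrt M+2TN/M.
\]
Restoring the index and using \eqref{eq:conv},
\[
\frac{w_{j+1}}{N_{j+1}}\le\Big(1+\frac{2R_j}{T}\Big)\frac{w_j}{N_j}+\frac{56K_j}{\sqrt{M_j}}+\frac{2T}{M_j}.
\]
The product of the factors $1+2R_j/T$ is at most $e^2$, by the choice of $T$. With $\ell=J-j$ we have $K_j=\ln(\Lambda\ell^52^\ell)\le4\ell\ln\Lambda$, and hence $T=O(\sqrt n\ln\Lambda)$. Therefore
\[
\frac{w_J}{n}\le e^2\sum_{\ell\ge1}\Big(\frac{224\ln\Lambda}{\ell^{3/2}\sqrt{\Lambda n}}+\frac{2T}{\ell^5\Lambda n}\Big)=O\Big(\frac{\ln\Lambda}{\sqrt{\Lambda n}}\Big).
\]
A coupling of the sums extends to a coupling of the datasets. Since $T\ge\sqrt n$, we have $\min\{1,|x|/\sqrt n\}\le\rho(x)/\sqrt n$, and the lemma follows.
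\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
An order of size $N_j$ has $r=1/5$ if $j<J-1$, and $r\ge\delta/16$ if $j=J-1$. So no payment exceeds $16\alpha M_0/\delta=O(\alpha\Lambda nJ^5/\delta)$. An order or audit at level $j$ occurs with probability $O(2^{j-J})$. By \eqref{eq:pay}, the expected total payment is $\sum_jO(2^{j-J}\alpha M_j)=O(\alpha\Lambda n)$.

For (a) we use the given $f$. For (b) we use $f=\langle g,F(\cdot)\rangle$, where $g$ is a standard Gaussian vector. To check \eqref{eq:tail}, let $a_1,\dots,a_N$ be the differences between the values of $f$ at corresponding entries of $G_1$ and $G_2$. Their joint law is invariant under sign changes. Averaging over signs and using convexity gives
\[
\E\exp\Big(\pm\frac{\sum_k a_k}{4\sqrt N}\Big)\le\E\exp\Big(\frac{\sum_k a_k^2}{32N}\Big)\le\E\,e^{a_1^2/32}.
\]
In case (a), $|a_1|\le2$. In case (b), $a_1$ is a centered Gaussian of variance at most $4$ given the samples. In both cases the right side is at most $\sqrt{4/3}$, and adding the two signs proves \eqref{eq:tail}.

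Choose $C$ so that the bound in Lemma~\ref{lem:couple} is at most $\delta/2$. Since $X=P_J$ with probability $1-\delta/2$, we obtain
\[
\E\min\big\{1,\ |S(X)-S(G)|/\sqrt n\big\}\le\delta,
\]
which proves (a).

For (b) we may assume $\lambda\ge4$. Let $V=n(\bar F(X)-\E_\D F)$, so that
\[
\langle g,V\rangle=\big(S(X)-S(G)\big)+\big(S(G)-n\E_\D f\big).
\]
The first term exceeds $\sqrt n$ in absolute value with probability at most $\delta$. The second has second moment at most $n$, so it exceeds $\lambda\sqrt n/4$ in absolute value with probability at most $16/\lambda^2$. Thus $\Pr(|\langle g,V\rangle|>\lambda\sqrt n/2)\le\delta+16/\lambda^2$. The vector $g$ is independent of $V$, so given $V$ we have $|\langle g,V\rangle|\ge\|V\|/2$ with probability at least $1/2$. Hence $\Pr(\|V\|>\lambda\sqrt n)\le2\delta+32/\lambda^2$.
\end{proof}

\section{Existence of equilibria}\label{app:exist}

\begin{lemma}
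Every contract has an equilibrium, for every prior and all positive costs.
\end{lemma}

\begin{proof}
Treat each pair of an agent and an instruction as a player. Describe a strategy by the probabilities $p(x,m)$ of stopping after the finite sequence $x$ and sending $m$, given that the samples begin with $x$. The constraints are $p\ge0$ and
\[
q(x):=1-\sum_{x'\text{ a prefix of }x}\ \sum_mp(x',m)\ge0\qquad\text{for all }x.
\]
The expected number of samples is $\sum_xq(x)\Pr(\text{the samples begin with }x)$. This is affine in $p$ and lower semicontinuous in the product topology.

Let $U$ be the largest payment. A strategy of agent $i$ that uses more than $U/\alpha_i$ samples in expectation is worse than not sampling. The other strategies form a compact convex set, on which the probability of drawing more than $L$ samples is at most $U/(\alpha_iL)$. On these sets, each expected payment is a uniform limit of polynomials in finitely many coordinates. It is therefore jointly continuous, and it is affine in the player's own strategy. Each player's cost depends only on his own strategy, so the best-response correspondence has nonempty convex values and a closed graph. Such a correspondence on a compact convex subset of a locally convex Hausdorff space has a fixed point \citep{glicksberg}, and that point is an equilibrium.
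\end{proof}

\end{document}
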